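\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\val}{val}

\title{Scheduling unit processing time arc shutdowns in unit capacity networks: a short combinatorial proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boland, Kalinowski, Kapoor and Kaur considered the problem of timing one-period arc shutdowns so that a network carries as much flow as possible over $T$ periods. For unit capacities they proved that the optimal throughput is the value of a single maximum flow problem, and that an optimal schedule can be found in time polynomial in $T$ and the size of the network. Their proof uses linear programming, and they asked for a combinatorial one. We give a proof with one idea: distribute the maximum flow over the periods so that arcs are idle as rarely as possible. An exchange along a cycle shows that no arc is then overloaded. For a unit capacity network with $m$ arcs, the proof yields an optimal schedule in time $O(m^2T)$.
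\end{abstract}

\section*{Introduction}

An arc of a network cannot carry flow while it is being maintained, and the resulting loss depends on which other arcs are out of service at the same time. Outages of arcs in series should coincide, while it may be better to separate outages of arcs in parallel. Motivated by a coal supply chain, Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK} studied the complexity of finding the best schedule when every job takes one period. This paper concerns their theorem on networks in which all capacities are equal. After scaling, the common capacity is 1.

Let $(V,A,s,t)$ be a network with source $s$, sink $t\neq s$ and $m$ arcs. Parallel arcs and directed cycles are allowed, and isolated nodes are ignored. We write $\delta^+(v)$ for the arcs leaving $v$ and $\delta^-(v)$ for the arcs entering $v$. A vector $x\in\mathbb R^A$ is \emph{conserved} at $v$ if its net outflow $\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a$ is zero. A \emph{flow} is a nonnegative vector that is conserved at every node other than $s$ and $t$, and its value $\val(x)$ is its net outflow at $s$. The set of periods is $[T]=\{1,\ldots,T\}$, and arc $a$ must be shut in $k_a$ of them, where $k_a\in\{0,\ldots,T\}$. With $x^i$ denoting the flow in period $i$, and $y^i_a=1$ meaning that $a$ is open in that period, the scheduling problem for unit capacities is
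\begin{align}
\max\ \sum_{i=1}^T\val(x^i)& \label{eq:first}\\
\text{s.t.}\qquad x^i&\text{ is a flow} && i\in[T],\\
x^i_a&\leqslant y^i_a && a\in A,\ i\in[T],\label{eq:cap}\\
\sum_{i=1}^Ty^i_a&=T-k_a && a\in A,\label{eq:jobs}\\
y^i_a&\in\{0,1\} && a\in A,\ i\in[T].\label{eq:last}
\end{align}
The basic model of~\cite{BKKK} has $k_a=1$ on a given set $J$ of arcs and $k_a=0$ elsewhere. General $k_a$ corresponds to the extension in~\cite[Remark~1]{BKKK}. Adding up the periods gives the \emph{aggregated problem}
\begin{equation}\label{eq:agg}
\max\{\val(X)\ :\ X\text{ is a flow and }X_a\leqslant T-k_a\text{ for all }a\in A\}.
\end{equation}
The theorem of~\cite[Section~3]{BKKK} says that the two problems have the same optimal value, and that the scheduling problem can be solved in time polynomial in $T$ and the size of the network.

The original proof starts from an integral optimum of~\eqref{eq:agg}, removes its cycles and proceeds by induction on $T$. The induction step~\cite[Proposition~8]{BKKK} covers the arcs carrying $T$ units by arc-disjoint paths. It combines an auxiliary binary program, the integrality of its relaxation, linear programming duality and a path decomposition. The authors close their paper by asking for a more combinatorial proof of this step, in the hope of obtaining a combinatorial algorithm.

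What is needed is a splitting of an integral flow bounded by $T$ into $T$ flows with values in $\{0,1\}$. The existence of such a splitting is classical. It is a case of the integer decomposition theorem of Baum and Trotter~\cite{BT} (see also McDiarmid~\cite{McD}), and for circulations it is a theorem of Little, Tutte and Younger~\cite{LTY}. The shortest earlier argument we know rounds the fractional flow $X/T$ to a neighbouring integral flow, subtracts the result from $X$, checks that the remainder lies between $0$ and $T-1$, and applies induction. The work is then done by the flow rounding theorem, which needs total unimodularity or an iteration of its own, such as the cancelling of fractional cycles described in~\cite[Section~3.1]{KP}.

Our contribution is a proof in which one extremal choice replaces both the rounding theorem and the induction on $T$. It splits the flow from first principles, using only integers. The tools are old. Improving a partition by an exchange between two of its classes goes back to the edge colouring arguments of K\H{o}nig~\cite{Konig} and de Werra~\cite{deW}, and finding a cycle in the difference of two flows is a standard device~\cite{AMO}. The shortening comes from letting the periods violate the capacities, keeping flow conservation throughout, and counting zeros. We have not found the argument in this form in the literature.

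The only result we quote is the one that supplies an integral optimum of~\eqref{eq:agg}, which the earlier arguments also start from: for integral capacities, the augmenting path algorithm finds an integral maximum flow, of value $F$ say, with at most $F$ augmentations, each taking time $O(m)$~\cite{FF}. The results of~\cite{BKKK} for general capacities are independent of the unit capacity theorem and are not treated here.

Section~\ref{sec:unit} proves the equality of the optimal values and deduces the path covering statement. Section~\ref{sec:alg} reads the proof as an algorithm, and Section~\ref{sec:future} discusses its limits.

\section{Networks with unit capacities}\label{sec:unit}

We begin with the splitting.

\begin{lemma}\label{lem:split}
Every integral flow $X$ with $X_a\leqslant T$ for all $a\in A$ is a sum of $T$ flows with values in $\{0,1\}$.
\end{lemma}

\begin{proof}
Merge $s$ and $t$, keeping any loops. As the net outflows of all nodes sum to zero, the flows are now the nonnegative vectors that are conserved at every node. Among all ways of writing $X=x^1+\cdots+x^T$ with integral flows (one is $X+0+\cdots+0$), choose one with the fewest zero entries $x^i_a$. Suppose that $x^i_e\geqslant2$ for some period $i$ and arc $e$. Since $X_e\leqslant T$, there is a period $j$ with $x^j_e=0$.

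Form a digraph $D$ by taking each arc $a$ with $x^i_a>x^j_a$ and the reverse of each arc $a$ with $x^i_a<x^j_a$. The weights $\lvert x^i_a-x^j_a\rvert$ on $D$ are positive and conserved at every node. Hence $e$ lies on a directed cycle $C$ of $D$: otherwise the set of nodes reachable from the head of $e$ would be entered by $e$ and left by no arc.

On each arc $a$ used by $C$, move one unit from the larger of $x^i_a$ and $x^j_a$ to the smaller. This subtracts a unit circulation around $C$ from $x^i$ and adds it to $x^j$, so we again have integral flows with sum $X$. No arc gains in its number of zeros, because a new zero appears only when a $1$ and a $0$ change places. The arc $e$ loses a zero, which contradicts our choice.
\end{proof}

The jobs can now be placed in the idle periods.

\begin{proposition}\label{prop:value}
The unit capacity scheduling problem \eqref{eq:first}--\eqref{eq:last} and the aggregated problem \eqref{eq:agg} have the same optimal value.
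\end{proposition}

\begin{proof}
If $(x,y)$ is feasible for the scheduling problem, then by \eqref{eq:cap} and \eqref{eq:jobs} the flow $x^1+\cdots+x^T$ is feasible for~\eqref{eq:agg}, with the same objective value. Conversely, split an integral optimum $X$ of~\eqref{eq:agg} into $x^1,\ldots,x^T$ by Lemma~\ref{lem:split}. Arc $a$ has $x^i_a=0$ in exactly $T-X_a\geqslant k_a$ periods. Shutting it in any $k_a$ of these gives a feasible solution with throughput $\val(X)$.
\end{proof}

We did not need the path covering statement~\cite[Proposition~8]{BKKK}, but it follows at once. In that statement it is understood that no arc enters the source or leaves the sink: its proof in~\cite{BKKK} decomposes a flow that is positive on every arc into $s$-$t$-paths.

\begin{corollary}\label{cor:paths}
Let $X$ be an integral flow with values at most $T$ in an acyclic network in which no arc enters $s$ or leaves $t$. Then the arcs $a$ with $X_a=T$ can be covered by arc-disjoint $s$-$t$-paths.
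\end{corollary}

\begin{proof}
Split $X$ by Lemma~\ref{lem:split}. The set $B=\{a: x^1_a=1\}$ contains every arc with $X_a=T$. At each node other than $s$ and $t$, conservation allows us to pair the incoming arcs of $B$ with the outgoing ones. As there are no cycles, this links $B$ into arc-disjoint paths, which can start only at $s$ and end only at $t$.
\end{proof}

\section{A combinatorial algorithm}\label{sec:alg}

There is no need to minimize the number of zeros directly. Algorithm~\ref{alg:schedule} puts all the flow in period 1 and repeats the exchange from the proof of Lemma~\ref{lem:split} until no arc is overloaded.

\begin{algorithm}
\caption{Optimal shutdown schedule for unit capacities}\label{alg:schedule}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
Find an integral optimum $X$ of \eqref{eq:agg}, then merge $s$ and $t$\\
$(x^1,x^2,\ldots,x^T)\leftarrow(X,0,\ldots,0)$\\
\textbf{for} $e\in A$ \textbf{do}\\
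\>\textbf{while} $x^i_e\geqslant2$ for some $i$ \textbf{do}\\
\>\>choose $j$ with $x^j_e=0$\\
\>\>find a directed cycle $C$ through $e$ in the digraph $D$ defined by $x^i$ and $x^j$\\
\>\>on each arc $a$ used by $C$, move one unit from the larger of $x^i_a,x^j_a$ to the smaller\\
Shut each arc $a$ in $k_a$ periods $i$ with $x^i_a=0$
\end{tabbing}
\end{algorithm}

\begin{example}
Take arcs $a,b$ from $s$ to $v$ and arcs $c,d$ from $v$ to $t$, with $T=2$ and one job on each of $b$ and $d$. Listing the arcs alphabetically, the aggregated optimum is $X=(2,1,2,1)$. For $e=a$, an exchange along $a$ and $d$ gives $x^1=(1,1,2,0)$ and $x^2=(1,0,0,1)$. For $e=c$, an exchange along $c$ and the reverse of $d$ gives $x^1=(1,1,1,1)$ and $x^2=(1,0,1,0)$. Both jobs go in period 2, and the throughput is 3.
\end{example}

\begin{proposition}\label{prop:time}
For a unit capacity network with $m$ arcs, Algorithm~\ref{alg:schedule} solves problem \eqref{eq:first}--\eqref{eq:last} in time $O(m^2T)$.
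\end{proposition}

\begin{proof}
By the proof of Lemma~\ref{lem:split}, the period $j$ and the cycle $C$ always exist, and the $x^i$ remain integral flows with sum $X$. Each pass through the while loop removes a zero on $e$, so there are fewer than $T$ passes per arc. Once all entries on an arc are $0$ or $1$, later exchanges only permute them. The algorithm therefore ends with a splitting as in Lemma~\ref{lem:split}, and its schedule is optimal by the proof of Proposition~\ref{prop:value}.

Since $\val(X)\leqslant mT$, augmenting paths find $X$ in time $O(m^2T)$. For each arc $e$, the candidates for $i$ and for $j$ are listed once in time $O(T)$, and these lists only shrink while $e$ is processed. Each of the fewer than $mT$ exchanges then takes one graph search and one update, in time $O(m)$.
\end{proof}

Propositions~\ref{prop:value} and~\ref{prop:time} together are the full unit capacity theorem of~\cite{BKKK}, including its extension to several jobs per arc.

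\begin{remark}
In the basic model, with one job on each arc of a nonempty set $J$, any schedule has jobs in at most $\lvert J\rvert$ periods. If $T>\lvert J\rvert$ we may take these to be among the first $\lvert J\rvert$ periods, and the later periods contribute a constant. So it suffices to run the algorithm with horizon $\min\{T,\lvert J\rvert\}$, and an optimal schedule is found in time $O(m^3)$ for every $T$.
\end{remark}

\section{Future Work}\label{sec:future}

Equal capacities are essential for Proposition~\ref{prop:value}. Suppose an arc of capacity 2 with a job is in series with an arc of capacity 1 without a job, and $T=2$. Then aggregation gives the bound 2, while the optimal throughput is 1. A limit on the number of jobs per period is also an obstacle, as it makes the problem NP-hard even for unit capacities~\cite[Proposition~5]{BKK}. A natural question is whether cycle exchanges between two periods lead to good approximation algorithms in these settings.

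\end{document}
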